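\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newcommand{\M}{\mathbb{M}}
\newcommand{\MB}{\mathbb{M}_{BFS}}
\newcommand{\MD}{\mathbb{M}_{DFS}}
\newcommand{\MG}{\mathbb{M}_{AP}}
\newcommand{\OPT}{\mathrm{OPT}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{A Short Proof of the Pure Price of Anarchy for Edge Hiding in
Maximum Vertex-Weighted Bipartite $b$-matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the Maximum Vertex-weighted $b$-Matching (MVbM)
problem with strategic agents. Tasks have positive values that are public and
common to all agents. Each agent reports a non-empty subset of its edges and
may also understate its capacity. A theorem of Auricchio, Ma, and Zhang states
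that the optimal mechanisms $\MB$ and $\MD$ have Price of Anarchy and Price of
Stability equal to $2$ for pure Nash Equilibria, and that no deterministic
mechanism does better. We give a short proof that does not need to determine
the worst equilibrium. It rests on one observation: under any optimal
mechanism, an agent that switches to reporting only unmatched tasks, no more
than its capacity, receives all of them. The bound of $2$ therefore holds at
every pure equilibrium of every deterministic optimal mechanism. We also
recover the companion result that the greedy mechanism $\MG$ is truthful and
has approximation ratio $2$, the least possible for a deterministic truthful
mechanism.
\end{abstract}

\noindent\textbf{Keywords:} Mechanism Design, Bipartite Matching, Price of
Anarchy, Price of Stability

\section{Introduction}

Consider a department that submits its publications for assessment. Each paper
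must be credited to one of its authors, and each author can be credited only a
few times. The department wants the most valuable submission, while every
author wants the best papers for themselves. An author may therefore keep quiet
about a minor paper in order to be credited with a major one, and the minor
paper may then drop out of the submission. Auricchio, Ma, and Zhang \cite{AMZ},
extending \cite{AZ}, model this situation as a Maximum Vertex-weighted
$b$-Matching (MVbM) problem in which agents can hide edges. Their main theorem
says that two natural optimal mechanisms lose at most half of the value at a
pure equilibrium, and that no deterministic mechanism can promise a smaller
loss.

\medskip\noindent
\textbf{Matching with private edges.}
Dughmi and Ghosh \cite{DG} studied assignment problems with public values and
private edges. For weighted bipartite matching, they showed that a greedy
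mechanism is truthful and $2$-approximate, and that no deterministic truthful
mechanism improves on it. See \cite{CKKM} for recent work in this direction.
The equilibria of the optimal mechanisms $\MB$ and $\MD$ are treated in
\cite{AMZ,AZ}, which contain the only proof of the main theorem that we know.
That proof constructs an equilibrium, argues that no other equilibrium is
worse, identifies its outcome with that of the greedy mechanism $\MG$, and
applies an approximation guarantee from \cite{DHPA}. Our comparisons and
theorem numbers refer to the arXiv text of \cite{AMZ}.

\medskip\noindent
\textbf{Welfare bounds from a single deviation.}
It is standard to bound the welfare of an equilibrium by testing one deviation
per player, as in valid utility games \cite{Vetta} and in welfare-maximizing
mechanisms with payments \cite{BLNP}. The closest argument to ours is that of
de Jong and Uetz \cite[Theorem 1]{dJU} for set packing games, where each player
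could switch to the unused items of its optimal bundle. In those games, unused
items are available by definition. In our setting, an unmatched task may have
been reported by other agents, and the whole matching is recomputed after a
deviation, so availability has to be proved.

\subsection*{Our Contributions}

We reprove the main theorem of \cite{AMZ} (Theorem \ref{thm:main} below) for
arbitrary capacities and positive values, ties included. The only result we
import is the correctness of the matching algorithm, which \cite{AMZ} imports
as well. Table \ref{tab} compares the two proofs.

\medskip\noindent
\textbf{The upper bound.}
The new step is Lemma \ref{lem:claim}, which shows that unmatched tasks are
indeed available under every optimal mechanism. Its proof is a single exchange
along an alternating path. This tool is classical \cite{Berge}, and the lemma
is in the spirit of Shapley's theorem that agents on the same side of an
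assignment problem are substitutes \cite{Shapley}. The count of de Jong and
Uetz then bounds all pure equilibria at once. This also bypasses a step of the
original argument that fails when values are tied (Example \ref{ex:ties}).

\medskip\noindent
\textbf{Existence and tightness.}
Here the constructions are not ours. We use the First-Come-First-Served
profile of \cite{AMZ}, with a shorter verification, and the two-agent instance
of \cite{AMZ}, a relative of the one in \cite[Theorem 3.3]{DG}. One argument on
that instance gives all three lower bounds.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Step & In \cite{AMZ} & Here\\
\midrule
An equilibrium exists & Theorem 6 & Theorem \ref{thm:exist}\\
That equilibrium is a worst one & Theorem 6 & not needed\\
Its outcome is that of $\MG$ & Theorem 7 & not needed\\
Equilibria are within a factor $2$ & Theorems 2, 8 and \cite{DHPA}
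  & Lemmas \ref{lem:count} and \ref{lem:claim}\\
Lower bounds & Theorems 3, 9, 10 & Theorem \ref{thm:lower}\\
Understated capacities & Theorems 14, 15 & no separate argument\\
\bottomrule
\end{tabular}
\caption{The steps of the two proofs.}\label{tab}
\end{table}

\section{Preliminaries}

\textbf{The Matching Problem.}
An instance is a bipartite graph between agents $a_1,\dots,a_n$ and a finite
set $T$ of tasks. Agent $a_i$ has a non-empty set $T_i\subseteq T$ of adjacent
tasks and an integer capacity $b_i\ge1$. Task $t$ has a value $q(t)>0$, and we
write $q(X)=\sum_{t\in X}q(t)$ for $X\subseteq T$. A \emph{$b$-matching} is a
set $\mu$ of edges that meets each task at most once and each $a_i$ at most
$b_i$ times. We write $\mu(a_i)$ for the set of tasks it gives to $a_i$, and
call $a_i$ \emph{saturated} if $|\mu(a_i)|=b_i$. The weight of $\mu$ is
$w(\mu)=\sum_i q(\mu(a_i))$. An MVbM is a $b$-matching of maximum weight, and
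$\OPT$ is this weight. The symbol $\oplus$ denotes symmetric difference.

\medskip\noindent
\textbf{The Algorithms.}
An \emph{augmenting path} for $\mu$ runs from an unmatched task to an
unsaturated agent, its edges lie alternately outside and inside $\mu$, and its
inner agents are saturated. Each of the three algorithms starts from
$\mu=\emptyset$ and processes the tasks in a fixed order of non-increasing
value. For each task, it searches for an augmenting path $P$ from that task,
scanning agents in the order $a_1,\dots,a_n$. If it finds one, it replaces
$\mu$ by $\mu\oplus P$. The algorithm $\MB$ uses breadth-first search, $\MD$
uses depth-first search, and $\MG$ considers only paths with one edge. We need
two facts about $\MB$ and $\MD$.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item On every instance, they return an MVbM \cite{SM}.
\item If the first agent adjacent to a task is unsaturated when the task is
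processed, the chosen path is the edge between them. This is immediate from the
scanning order.
\end{enumerate}

\section{The MVbM Problem with Strategic Agents}

In this section, we define the game and state the main theorem. We then prove
the upper bounds, first for $\MG$ and next for the optimal mechanisms, and
finish with their tightness.

\subsection{The Game-Theoretical Framework}

\textbf{The Strategies.}
A \emph{report} of $a_i$ is a pair $(S_i,c_i)$ with
$\emptyset\ne S_i\subseteq T_i$ and $c_i\in\{1,\dots,b_i\}$. As in \cite{AMZ},
the Edge and Capacity Manipulation Setting (ECMS) allows all such reports,
while the Edge Manipulation Setting (EMS) requires $c_i=b_i$. Every statement
and proof below applies to both settings.

\medskip\noindent
\textbf{The Mechanisms.}
A $b$-matching is \emph{feasible} for a profile $s$ of reports if it gives each
$a_i$ at most $c_i$ tasks, all in $S_i$. A \emph{mechanism} $\M$ knows the
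values and maps each profile $s$ to a feasible $b$-matching $\M(s)$. In
particular, all mechanisms are deterministic. We call $\M$ \emph{optimal} if
$\M(s)$ always has maximum weight among the $b$-matchings feasible for $s$.
Running the three algorithms on the reports gives three mechanisms, and $\MB$
and $\MD$ are optimal by (F1).

At an outcome $\mu$, the utility of $a_i$ is $q(\mu(a_i))$ and the welfare is
$w(\mu)$. An \emph{equilibrium} always means a pure Nash Equilibrium, that is,
a profile at which no agent gains by changing its own report. A mechanism is
\emph{truthful} if $(T_i,b_i)$ is a best report for each $a_i$ whatever the
others report.

\medskip\noindent
\textbf{The Efficiency Measures.}
Consider the ratio $\OPT/w(\M(s))$, where $\OPT$ refers to the true instance
and a zero denominator gives $\infty$. The Price of Anarchy $PoA(\M)$ is the
supremum of this ratio, over the instances that have an equilibrium, when $s$
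is an equilibrium of least welfare. The Price of Stability $PoS(\M)$ is the
same supremum when $s$ is an equilibrium of greatest welfare. For truthful
$\M$, the approximation ratio $ar(\M)$ is the supremum when $s$ is the truthful
profile. That profile is then an equilibrium, so
\begin{equation}\label{eq:order}
PoS(\M)\le PoA(\M),\qquad\text{and}\qquad
PoS(\M)\le ar(\M)\ \text{ if $\M$ is truthful.}
\end{equation}

\begin{theorem}[Auricchio, Ma, and Zhang \cite{AMZ}]\label{thm:main}
The following hold in both the EMS and the ECMS.
\begin{enumerate}[label=(\roman*)]
\item $\MB$ and $\MD$ have an equilibrium on every instance, and both have
$PoA=PoS=2$.
\item Every deterministic mechanism has $PoA\ge2$ and $PoS\ge2$.
\item $\MG$ is truthful with $ar(\MG)=2$, and every deterministic truthful
mechanism has $ar\ge2$.
\end{enumerate}
\end{theorem}

Both upper bounds come from the count in \cite[Theorem 1]{dJU}.

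\begin{lemma}\label{lem:count}
Let $\mu$ be a $b$-matching and $U$ the set of tasks it leaves unmatched.
Suppose that $q(\mu(a_i))\ge q(D)$ for every $i$ and every
$D\subseteq T_i\cap U$ with $|D|\le b_i$. Then $\OPT\le2w(\mu)$.
\end{lemma}

\begin{proof}
Let $\mu^*$ be an MVbM. The tasks outside $U$ have total value $w(\mu)$, so
\[
\OPT\le w(\mu)+\sum_i q(\mu^*(a_i)\cap U)
\le w(\mu)+\sum_i q(\mu(a_i))=2w(\mu).\qedhere
\]
\end{proof}

\subsection{The Truthfulness of the Greedy Mechanism}

The next result is used only for part (iii) of Theorem \ref{thm:main}. Its
proof views $\MG$ as serving the agents one at a time, as in
\cite[Theorem 7]{AMZ}.

\begin{theorem}\label{thm:greedy}
$\MG$ is truthful and $ar(\MG)\le2$.
\end{theorem}

\begin{proof}
Each task goes to the first unsaturated agent that reported it, if there is
one, and is never moved. Hence the set $R$ of tasks not given to
$a_1,\dots,a_{i-1}$ does not depend on the report of $a_i$. By reporting
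$(S_i,c_i)$, agent $a_i$ gets the first $c_i$ tasks of $S_i\cap R$, or all of
them if there are fewer. The truthful report thus yields a most valuable set of
at most $b_i$ tasks in $T_i\cap R$, and no report yields more. Since $R$
contains every unmatched task, Lemma \ref{lem:count} applies to the truthful
outcome.
\end{proof}

\subsection{The Equilibria of the Optimal Mechanisms}

We now show that any agent can claim tasks that were left over.

\begin{lemma}\label{lem:claim}
Let $\M$ be an optimal mechanism, $s$ a profile, and $D\subseteq T_i$ a
non-empty set of at most $b_i$ tasks that $\M(s)$ leaves unmatched. If $a_i$
alone changes its report to $(D,b_i)$, then it receives all of $D$.
\end{lemma}

\begin{proof}
Let $s'$ be the new profile, $\mu=\M(s)$, and $\mu'=\M(s')$. Suppose that some
$t\in D$ is not in $\mu'(a_i)$. Split $a_i$ into $b_i$ copies and every other
$a_k$ into $c_k$ copies. By placing the tasks of each agent on distinct copies,
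we regard $\mu$ and $\mu'$ as ordinary matchings.

Since $\mu$ misses $t$, the component of $t$ in $\mu\oplus\mu'$ is a path $P$
that starts at $t$ and may have no edges. It enters agents by edges of $\mu'$
and tasks by edges of $\mu$, so it contains no task of $D$ other than $t$. As
$\mu'(a_i)\subseteq D\setminus\{t\}$, it never enters a copy of $a_i$.

All the agents on $P$ therefore make the same report in $s$ and $s'$. Hence the
matching $\mu\oplus P$ is feasible for $s$, and the matching $\mu'\oplus P$ is
feasible for $s'$. The latter misses $t$ and gives $a_i$ fewer than
$|D|\le b_i$ tasks, so it stays feasible when we add the edge $(a_i,t)$. By
optimality,
\[
w(\mu)\ge w(\mu\oplus P)
\qquad\text{and}\qquad
w(\mu')\ge w(\mu'\oplus P)+q(t).
\]
The exchange along $P$ only moves edges between the two matchings, so it
preserves the sum of their weights. Adding the two inequalities gives
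$q(t)\le0$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:upper}
Every equilibrium of every optimal mechanism has welfare at least $\OPT/2$.
\end{theorem}

\begin{proof}
At an equilibrium, no deviation in Lemma \ref{lem:claim} is profitable. This is
the hypothesis of Lemma \ref{lem:count}, the case $D=\emptyset$ being trivial.
\end{proof}

Next, we check that equilibria exist, using the First-Come-First-Served profile
of \cite{AMZ}. This is the only place where the search rule of $\MB$ and $\MD$
matters.

\begin{theorem}\label{thm:exist}
$\MB$ and $\MD$ have an equilibrium on every instance.
\end{theorem}

\begin{proof}
For $k=1,\dots,n$, let $F_k$ be a most valuable set of at most $b_k$ tasks in
$T_k\setminus(F_1\cup\dots\cup F_{k-1})$. Let $a_k$ report $(F_k,b_k)$. If
$F_k$ is empty, then $T_k\subseteq F_1\cup\dots\cup F_{k-1}$, and we let $a_k$
report any one task of $T_k$ instead.

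We claim that if $a_1,\dots,a_k$ report in this way, then $a_k$ receives all of
$F_k$ whatever the others report. Since $a_k$ reports at most $b_k$ edges, it
is unsaturated whenever one of them is outside the current matching. No earlier
agent reports a task of $F_k$, so by (F2) each such task goes to $a_k$ when it
is processed. To lose a task, $a_k$ would have to be an inner agent of an
augmenting path. It would then be saturated while having an edge outside the
matching, which is impossible. This proves the claim.

Thus each $a_i$ has utility at least $q(F_i)$. If $a_i$ deviates, the claim
shows that the earlier agents still receive $F_1\cup\dots\cup F_{i-1}$. By the
choice of $F_i$, its utility is then at most $q(F_i)$.
\end{proof}

The proof in \cite{AMZ} instead equates the welfare of a worst equilibrium with
the welfare of $\MG$ (Theorem 7 there). When values are tied, these can differ.

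\begin{example}\label{ex:ties}
Take the instance of \cite[Example 1]{dJU}: $T_1=\{t_1,t_2\}$, $T_2=\{t_2\}$,
and all values and capacities equal $1$. Let $t_1$ be processed first. Then
$\MG$ has welfare $2$ on the truthful profile. If both agents report only
$t_2$, then $\MB$ and $\MD$ give it to $a_1$. This is an equilibrium of welfare
$1$, because $a_1$ cannot get more and $a_2$ has no other report.
\end{example}

\subsection{The Tightness of the Bounds}

By \eqref{eq:order}, a single lower bound is enough.

\begin{theorem}\label{thm:lower}
Every deterministic mechanism $\M$ has $PoS(\M)\ge2$.
\end{theorem}

\begin{proof}
Take two agents of capacity $1$ and two tasks with $q(t_1)=1+\epsilon$ and
$q(t_2)=1$, where $\epsilon>0$. Let $s$ be the profile in which both agents
report only $t_1$. If $\M(s)$ is empty, then $PoS(\M)=\infty$, because $s$ is
the only profile of the instance $T_1=T_2=\{t_1\}$.

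Otherwise, by symmetry, assume that $\M(s)$ gives $t_1$ to $a_1$. Consider the
instance $T_1=\{t_1,t_2\}$, $T_2=\{t_1\}$, which has $\OPT=2+\epsilon$. Agent
$a_2$ has only one report, so the equilibria are exactly the best responses of
$a_1$ to it. Since $a_1$ can obtain $t_1$, it does so in every equilibrium, and
$a_2$ gets nothing. Hence $PoS(\M)\ge(2+\epsilon)/(1+\epsilon)$, which tends to
$2$ as $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
All the lower bounds follow from Theorem \ref{thm:lower} and \eqref{eq:order}.
The rest of (i) follows from (F1) and Theorems \ref{thm:upper} and
\ref{thm:exist}. The rest of (iii) is Theorem \ref{thm:greedy}.
\end{proof}

In particular, no optimal mechanism is truthful, since its approximation ratio
would be $1$.

\section{Conclusion and Future Work}

In this paper, we traced the factor $2$ for edge hiding to one property: an
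agent can always claim unmatched tasks adjacent to it, up to its capacity.
Optimality alone gives this property, so the welfare of a pure equilibrium can
be bounded without knowing how the mechanism chooses among maximum matchings.
That choice entered only the existence proof. It would be interesting to
determine which optimal mechanisms, besides $\MB$ and $\MD$, have a pure
equilibrium on every instance.

\end{document}
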